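\documentclass[12pt,british]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,babel}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Cost and Approval behind the Veil of Ignorance:\\ Sharp Bounds for General Learning Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A committee of $n$ factions needs unanimity to approve a project. The project costs each faction $c<1/n$ and gives a unit benefit to one of them, whose identity is publicly learnt over time. Ginzburg (2024) showed that with two factions and conclusive Poisson news, a costlier project can be more likely to pass. I determine how far this effect can go when the learning process is unrestricted. The approval probability $P$ must satisfy two bounds set by the prior, and the inequality $(1-nc)P(c)\geq(c'-c)P(c')$ for $c<c'$. Conversely, fix any full-support prior and any discount rate. Every continuous function from a compact set of costs to $(0,1)$ that satisfies these inequalities strictly is \emph{exactly} the approval probability under a single, generally non-stationary, learning process with a unique pivotal-voting equilibrium. This yields sharp bounds on the advantage of a costlier project and, for projects that every faction wants ex ante, on the gain from a deadline.
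\end{abstract}

\section{Introduction}

Someone who holds a veto may use it simply to see what happens next. Suppose that several municipalities must all agree before a shared airport is built. They will split the bill, but the jobs will go to the one in which a logistics firm settles. Evidence about the firm's plans accumulates through land purchases, surveys and press reports. Each municipality can hold up the airport while the evidence comes in, at the risk that someone learns enough to oppose it for good. How does the chance that the airport is built depend on its cost?

Ginzburg (2024) answers this question for two factions and conclusive news that arrives at constant rates. Over the range of costs that he studies, the probability of approval first falls and then rises, so a project that is worse for everyone can be more likely to pass. He also shows that a deadline often raises welfare. His argument relies on the belief drifting in one direction, and he notes that it generally breaks down otherwise.

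An outside observer, however, rarely knows how a committee learns. I therefore keep Ginzburg's payoffs and voting rule, allow any number $n$ of factions, and leave the public learning process unrestricted. The object of study is the \emph{approval curve}: the probability $P(c)$ that a project passes when it costs each faction $c\in(0,1/n)$, with the learning process held fixed as $c$ varies. There are three results.

First, every approval curve satisfies
\[
\frac{m-c}{1-nc}\leq P(c)\leq\frac{m}{c}
\qquad\text{and}\qquad
P(c)\geq\frac{c'-c}{1-nc}\,P(c')\quad\text{for }c<c',
\]
where $m$ is the smallest prior probability with which a faction wins the benefit.

Second, and this is the main result, the list is complete. Take any continuous function from a compact set of costs to $(0,1)$ that satisfies these inequalities strictly. I construct one learning process whose unique equilibrium reproduces that function exactly, at all of those costs. The construction works for every full-support prior and every discount rate. Thus the inequalities describe the closure of the set of continuous approval curves, and comparing three or more costs adds no further restriction. For example, if all factions are equally likely to win, the project always passes with probability at least $1/n$, and every continuous curve strictly between $1/n$ and $1$ occurs.

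Third, the characterisation gives the largest possible size of the effects that Ginzburg identifies. Raising the cost from $c$ to $c'$ multiplies the chance of approval by at most $(1-nc)/(\max\{c',m\}-c)$. This bound is sharp and can be arbitrarily large, whereas in the Poisson model the factor never exceeds two. When $c<m$, a deadline multiplies the sum of payoffs by at most $(1-nc)/(m-c)$, and this too is sharp.

The inequalities are easy to derive. The difficulty lies in the converse, because the same signals must serve all costs. News that is meant to sink one project is also seen by a committee considering a slightly cheaper one, and changes its earlier votes. The construction deals with this by giving each narrow range of costs its own switch, which moves the approval probability in that range between a low and a high value without affecting the other ranges.

\subsection{Related literature.}

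The closest paper is Ginzburg (2024), an earlier version of which circulated in 2022 as \emph{Collective Learning and Distributive Uncertainty}. The model, the observation that higher costs can help approval, and the case for deadlines are his. Ginzburg and Guerra (2019) consider a single vote on whether to learn, and the role of uncertainty about winners and losers goes back to Fernandez and Rodrik (1991). Strulovici (2010) and Chan et al.\ (2018) study collective experimentation and deliberation under specific learning technologies. Zhou (2023) uses Skorokhod embeddings to characterise the equilibria of collective stopping games, mainly for continuous Markov beliefs. These papers start from the learning process and derive outcomes. I start from outcomes and construct the process.

A second literature asks what can be predicted when information is unobserved. De Oliveira and Lamba (2025) characterise the dynamic choices of a single agent that some learning process can rationalise. Their final remarks raise the question of holding the process fixed across decision problems. Bergemann, Brooks and Morris (2022) give a general method for such counterfactuals in static games. The present paper answers a question of this kind in closed form for a continuum of dynamic voting games. To my knowledge, no such characterisation was available for this model.

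Finally, the construction borrows several tools. Describing information by splitting beliefs follows Aumann and Maschler (1995), and the bound $m/c$ is the persuasion bound of Kamenica and Gentzkow (2011). The first phase of my process is a finite variant of the martingales of Dubins and Gilat (1978) and Az\'ema and Yor (1979), which make the running maximum as large as possible given the terminal law. Recovering a terminal law from a prescribed maximum through a concave envelope is also a known idea; see Kertz and R\"osler (1992) and Carraro, El Karoui and Ob{\l}\'oj (2012). The second phase resembles a discrete and lopsided version of the two-valued ``parabolic'' martingale (\'Emery, 1989). What is new is the control of equilibrium vetoes at all costs at once. The required properties of these martingales are proved below.

\section{Model}

There are $n\geq2$ factions. A project has an unknown type $\theta\in\{1,\dots,n\}$, which names the faction that benefits. The common prior $\pi$ has full support. I number the factions so that $\pi^{1}$ is the smallest coordinate and $\pi^{2}$ the largest, and write $m:=\pi^{1}\in(0,1/n]$.

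Time is continuous, and the project is approved as soon as all factions vote for it. Approval at time $t$ gives faction $i$ the payoff $(1_{\{\theta=i\}}-c)e^{-rt}$, where $r\geq0$ and $c\in(0,1/n)$. Without approval, all payoffs are zero. The restriction on $c$ says that the total surplus $1-nc$ is positive.

A \emph{learning process} is a public right-continuous filtration $(\mathcal{F}_{t})$ with $\mathcal{F}_{0}$ trivial. It depends neither on $c$ nor on the votes. The belief $p_{t}=(p_{t}^{1},\dots,p_{t}^{n})$ is the right-continuous posterior over $\theta$. Approval at belief $p$ is worth $p^{i}-c$ to faction $i$. I call a belief \emph{acceptable} if $p^{i}\geq c$ for all $i$.

As in Ginzburg (2024), factions vote as if they were pivotal, although here votes may depend on the whole history of signals. For the bounds, I need only two consequences of such voting. Let the stopping time $\tau\in[0,\infty]$ be the time of approval. Call it \emph{consistent} at cost $c$ if, almost surely:
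\begin{enumerate}
\item[(E1)] $p_{\tau}$ is acceptable on $\{\tau<\infty\}$;
\item[(E2)] for each stopping time $\sigma$, on $\{\sigma<\tau\}$ there is a faction $i$ with
\[
\E\left[e^{-r(\tau-\sigma)}(p_{\tau}^{i}-c)1_{\{\tau<\infty\}}\mid\mathcal{F}_{\sigma}\right]\geq p_{\sigma}^{i}-c.
\]
\end{enumerate}
In words, nobody agrees to an expected loss, and the committee waits only if somebody weakly prefers to. An \emph{approval curve} of a learning process on a set of costs $C$ is a function $P(c)=\Pr(\tau_{c}<\infty)$, where $\tau_{c}$ is consistent at cost $c$ for each $c\in C$.

For the construction, I use processes in which there is no question of equilibrium selection. A \emph{tree} is a finite rooted tree with a probability on each branch, a belief at each node, and a period length $\Delta>0$. The belief at each non-terminal node is the expectation of the beliefs at its successors. A \emph{lottery} is a probability distribution over trees under which the expected root belief is $\pi$. In a \emph{simple process}, a first signal arrives at a date $\Delta_{0}>0$ and announces a tree drawn from a lottery. After that, a signal moves the committee one step along the tree every $\Delta$ units of time.\footnote{To generate such signals, draw the tree and a path through it, and then draw $\theta$ from the belief at the end of the path. The beliefs at the nodes are then the Bayesian posteriors.}

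In an \emph{equilibrium} of a simple process, faction $i$ votes for the project if and only if $p^{i}-c$ is at least its \emph{payoff from waiting}. This is its discounted expected payoff when play resumes at the next signal, or zero if no signal remains.\footnote{Longer delays are no better. A faction has a veto at every later node, so its equilibrium payoff there is at least its payoff from waiting.}

\section{Results}

\subsection{Equilibrium}

Simple processes can be solved backwards from their last signal. The first lemma records this, and confirms that consistency covers both these processes and the Poisson model.

\begin{lem}\label{lem:eq}
At each cost, a simple process has a unique equilibrium. In it, approval happens only at time zero or upon a signal, and the approval time is consistent. The equilibrium approval time in the Poisson model of Ginzburg (2024) is also consistent.
\end{lem}

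Now suppose that at some moment every faction wins with probability at least $x>c$. A faction that blocks the project gives up at least $x-c$. If the project passes later, that faction cannot get more than the whole surplus $1-nc$, since the others must consent. So it blocks only if later approval is likely enough:

\begin{lem}\label{lem:veto}
Let $\tau$ be consistent at cost $c$, and let $x\leq1/n$. If $\sigma$ is a stopping time with $\min_{i}p_{\sigma}^{i}\geq x$ on $\{\sigma<\infty\}$, then
\[
(1-nc)\Pr(\tau<\infty)\geq(x-c)\Pr(\sigma<\infty).
\]
\end{lem}

\subsection{Project cost and approval chance}

Lemma \ref{lem:veto} can be applied at the start of the game, and at the moment when a costlier project would have been approved. Together with Bayes' rule, this gives the following restrictions:

\begin{prop}\label{pr:nec}
Every approval curve of every learning process satisfies
\begin{align}
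cP(c) & \leq m,\label{eq:upper}\\
(1-nc)P(c) & \geq m-c,\label{eq:lower}\\
(1-nc)P(c) & \geq(c'-c)P(c')\quad\text{whenever }c<c'.\label{eq:cross}
\end{align}
\end{prop}

From now on, $C$ is a non-empty compact subset of $(0,1/n)$, such as an interval or a finite set. Call a continuous function $f:C\to[0,1]$ \emph{admissible} if it satisfies (\ref{eq:upper})--(\ref{eq:cross}) on $C$. Call it \emph{strictly admissible} if, in addition, $0<f<1$ and all these inequalities are strict. The main result is the converse of Proposition \ref{pr:nec}:

\begin{prop}\label{pr:main}
Fix $n\geq2$, a full-support prior $\pi$, and $r\geq0$. For every strictly admissible $f$ on $C$, there is a simple process whose equilibrium approves the project with probability exactly $f(c)$ at every $c\in C$. Consequently, a continuous function on $C$ is a uniform limit of approval curves if and only if it is admissible.
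\end{prop}

An example shows the mechanism. Take two factions, a uniform prior, and $r=0$. Let three successive signals move $p^{1}$ into the sets
\[
\{0.3,\,0.6\},\qquad\{0.2,\,0.7\},\qquad\{0.1,\,0.8\}.
\]
If $c\in(0.2,0.3]$, the last acceptable belief is $p^{1}=0.7$, and the project is lost when the second signal gives $0.2$. Faction $1$ is glad to lose it in that event, so it holds out for the belief $0.7$. The project passes with probability $3/5$. In the same way, the first signal decides the outcome for $c\in(0.3,0.4]$, and the third for $c\in(0.1,0.2]$. In increasing order of cost, the approval probabilities are $4/7$, $3/5$ and $2/3$.

Now toss a fair public coin just after the opening vote. On heads, replace the second set by its mirror image $\{0.3,0.8\}$. For $c\in(0.2,0.3]$, neither faction now knows who will profit from delay. Waiting gives each of them $\frac{3}{5}(\frac{1}{2}-c)$, so they approve at once. The other two ranges are unaffected, and the probabilities become $4/7$, $1$ and $2/3$. The coin is a switch that acts on one range of costs only.

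The general process has two phases. The second consists of one signal of this kind for each cell of a fine grid of costs. The first is needed because an uneven prior may be unacceptable to begin with. In that phase, faction $1$'s chance of winning follows a martingale in $[0,1/n]$ and ends at a random level $X$. If the switch for cost $c$ is off, the project passes with probability close to $\E(X-c)^{+}/(1-nc)$. If it is on, the project passes roughly whenever the martingale reaches $c$. Inequalities (\ref{eq:upper})--(\ref{eq:cross}) turn out to be just what is needed for a single martingale to put the first quantity below $f(c)$ and the second above it, for every $c$. Setting the switches at random then approximates $f$, and a limiting argument removes the error.

It follows that the model alone places no restriction on the shape of the curve:

\begin{cor}\label{cor:shape}
For every continuous $g:C\to\mathbb{R}$, some positive affine transformation of $g$ is the approval curve of a simple process. If the prior is uniform, every approval curve is at least $1/n$, and every continuous $f:C\to(1/n,1)$ is the approval curve of a simple process.
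\end{cor}

\subsection{The advantage of a costlier project}

Although any ranking of projects is possible, the size of a costlier project's advantage is limited. Applying Proposition \ref{pr:main} to a set of two costs gives the exact limit:

\begin{cor}\label{cor:ratio}
Let $0<c<c'<1/n$. Over all approval curves with $P(c)>0$,
\[
\sup\frac{P(c')}{P(c)}=\frac{1-nc}{\max\{c',m\}-c}.
\]
\end{cor}

For instance, let there be two factions and let $m=0.2$. Raising the cost from $0.20$ to $0.21$ can make approval almost sixty times as likely, while raising it to $0.40$ can at most triple the chance. Thus it is small cost increases that can have the largest proportional effects. If a much costlier project is acceptable, every faction has a lot to gain from the cheaper one, and is unwilling to put it at great risk.

\subsection{The value of a deadline}

Suppose that $c<m$, so that every faction wants the project ex ante. A deadline at time zero then secures approval and a total payoff of $1-nc$, which no procedure can exceed. The next result says how large an improvement this can be:

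\begin{cor}\label{cor:deadline}
For $c<m$, a deadline at time zero multiplies the sum of expected payoffs by at most $(1-nc)/(m-c)$, relative to any consistent approval time. For every compact $C\subset(0,m)$ and $\varepsilon>0$, there is a simple process under which the factor is within $\varepsilon$ of this bound at all $c\in C$.
\end{cor}

With a uniform prior the bound equals $n$, whatever the cost. In the worst case, delay destroys all of the surplus except one faction's share.

\subsection{Comparison with Poisson news}

In Ginzburg's model, there are two factions $A$ and $B$, and the type favouring each is revealed at a constant rate, with $\lambda_{a}>\lambda_{b}$. These processes display only a small part of the effect in Corollary \ref{cor:ratio}:

\begin{cor}\label{cor:poisson}
In the Poisson model, $P(c')\leq2P(c)$ whenever $0<c<c'<1/2$.
\end{cor}

Under Poisson news, a cheaper project can fall behind a costlier one only because it is delayed past the point at which the two factions are equally likely to win. From that point, Proposition \ref{pr:nec} guarantees approval at least half of the time. A general process can instead sink the cheaper project from a lopsided belief, at which one faction has almost nothing to lose by waiting.

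\section{Discussion and Conclusions}

Unanimity and Bayesian learning imply quantitative restrictions on how approval depends on cost, and this paper has found all of them, up to closure. They imply nothing about the direction of the relationship. A prediction that approval rises with cost, falls with it, or is U-shaped must therefore rest on knowledge of how news arrives. On the other hand, approval probabilities that violate (\ref{eq:cross}) contradict the model for every prior, discount rate and learning process.

The result has limits. The processes that I construct are generally non-stationary and use inconclusive signals, and their first signal has a continuum of values. I do not characterise the curves generated by narrower classes, such as conclusive news with arbitrary arrival times. Admissible functions for which some inequality binds are shown to be limits of approval curves, but are not shown to be attained. Finally, the argument uses unanimity, since under other voting rules a blocking coalition can obtain more than the whole surplus.

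\section*{Appendix}

\paragraph{Proof of Lemma \ref{lem:eq}.}

Backward induction determines all votes within each tree, and then the votes before the first signal. By the same induction, payoffs from waiting are non-negative, which gives (E1). Between signals, $p^{i}-c$ is constant, while the payoff from waiting weakly rises as the next signal approaches. Hence a faction that vetoes at time zero or upon a signal keeps vetoing until the next signal, or forever if there is none. This gives the claim about timing, as well as (E2).

For the Poisson model, let $q_{t}$ be the probability that $A$ wins given no news by time $t$. It is continuous and decreasing. Lemmas 1 and 2 of Ginzburg (2024) and their proofs show the following for $c<1/2$. The project is never approved after news, or if $q_{0}<c$. Otherwise, absent news, it is approved at the first time at which
\begin{equation}
q_{t}\leq q^{*}(c):=\max\left\{c,\ \frac{(\lambda_{b}+r)(1-c)}{(\lambda_{b}+r)(1-c)+(\lambda_{a}+r)c}\right\},\label{eq:poisson}
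\end{equation}
and this time maximises $B$'s expected payoff subject to $q_{t}\geq c$. Since $c\leq q^{*}(c)\leq1-c$, (E1) holds. Condition (E2) holds for the loser after news. Before news, it holds for $A$ if $q_{0}<c$, and for $B$ otherwise.\qed

\paragraph{Proof of Lemma \ref{lem:veto}.}

By (E1), $0\leq p_{\tau}^{i}-c\leq1-nc$ for all $i$ on $\{\tau<\infty\}$. On $\{\sigma<\tau\}$, (E2) therefore gives
\[
(1-nc)\Pr(\tau<\infty\mid\mathcal{F}_{\sigma})\geq x-c.
\]
On $\{\tau\leq\sigma<\infty\}$ the same inequality holds, because the conditional probability is one and $1-nc\geq1/n-c\geq x-c$. Integrate over $\{\sigma<\infty\}$.\qed

\paragraph{Proof of Proposition \ref{pr:nec}.}

By (E1) and optional sampling,
\[
cP(c)\leq\E\left[p_{\tau_{c}}^{1}1_{\{\tau_{c}<\infty\}}\right]=\Pr(\theta=1,\ \tau_{c}<\infty)\leq m.
\]
Lemma \ref{lem:veto} with $\sigma=0$ and $x=m$ gives (\ref{eq:lower}). With $\sigma=\tau_{c'}$ and $x=c'$, it gives (\ref{eq:cross}).\qed

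\paragraph{Two lemmas for Proposition \ref{pr:main}.}

For a lottery $L$, let $P_{L}(c)$ and $U_{L}(c)$ be the equilibrium approval probability and faction $1$'s expected payoff when play starts at the root of the drawn tree. Both lie in $[0,1]$, and both are linear under mixtures of lotteries. For a single tree they are piecewise affine in $c$, by backward induction, so the integrals below are well defined.

Let $\one=(1,\dots,1)$, and let $e_{i}$ be the $i$th unit vector. Put $w:=(\pi-m\one)/(1-nm)$ if $m<1/n$, and $w:=e_{2}$ otherwise. Then $w$ is a belief with $w^{1}=0$ and $w^{2}\geq1/(n-1)$. For $x\in[0,1/n]$, define the belief at \emph{level} $x$ by
\[
b(x):=x\one+(1-nx)w.
\]
It is affine in $x$, its smallest coordinate is $b^{1}(x)=x$, and $b(m)=\pi$.

The first lemma contains the construction, and approximates the target at most costs. The second makes the approximation uniform and continuous.

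\begin{lem}\label{lem:build}
Let $f$ be admissible on $C$, and let $\varepsilon>0$. There is a lottery $L$ over finitely many trees, each with root belief $\pi$, such that
\begin{equation}
|P_{L}(c)-f(c)|\leq\varepsilon\quad\text{and}\quad U_{L}(c)\geq m-c-\varepsilon\label{eq:approx}
\end{equation}
for all $c\in C$ outside a set of Lebesgue measure at most $\varepsilon$.
\end{lem}

\begin{lem}\label{lem:smooth}
Let $f$ be strictly admissible on $C$, and let $\varepsilon>0$. There is a lottery $L$ such that $P_{L}$ is continuous on $C$ and (\ref{eq:approx}) holds for all $c\in C$.
\end{lem}

\paragraph{Proof of Lemma \ref{lem:build}.}

There are five steps.

\subparagraph{Step 1: levels.}

Let $G$ be the least concave function on $[0,1]$ that lies weakly above the points $(0,0)$, $(1,m)$, and $(f(c'),c'f(c'))$ for $c'\in C$. For all $s\in[0,1]$ and $c\in C$,
\begin{equation}
G(s)\leq s/n,\qquad G(s)\leq m,\qquad G(s)\leq cs+(1-nc)f(c).\label{eq:G}
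\end{equation}
Indeed, each right-hand side is affine in $s$ and lies weakly above all the generating points. For the first, this is because $m,c'\leq1/n$. For the second, it follows from (\ref{eq:upper}). For the third, it follows from (\ref{eq:lower}), (\ref{eq:cross}) and $f\geq0$. Hence $G(0)=0$ and $G(1)=m$, and $G$ is non-decreasing.

Fix an integer $M\geq2/\varepsilon$, and let $s_{k}:=1-k/M$ for $k=0,\dots,M$. For $k<M$, define
\[
z_{k}:=M\left[G(s_{k})-G(s_{k+1})\right],\qquad y_{k}:=G(s_{k})/s_{k}.
\]
Then $0\leq z_{0}\leq\dots\leq z_{M-1}\leq1/n$. The number $y_{k}$ is the average of $z_{k},\dots,z_{M-1}$, and $y_{0}=m$. Let $K$ be the first index with $z_{K}=y_{K}$, so that $z_{k}=y_{k}=y_{K}$ for all $k\geq K$. For $k<K$ we have
\begin{equation}
z_{k}<y_{k}<y_{k+1}\quad\text{and}\quad\frac{y_{k}-z_{k}}{y_{k+1}-z_{k}}=\frac{s_{k+1}}{s_{k}}.\label{eq:climb}
\end{equation}

Next, take $\eta\in(0,1)$ and put $h:=\eta^{2}/n$. Choose $\eta$ so small that $6M\eta\leq\varepsilon/2$, that $\max C+h<1/n$, that $f$ changes by at most $\varepsilon/2$ between points of $C$ at distance at most $h$, and that
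\begin{equation}
\frac{(1-nc)f(c)+h}{1-nc-nh}\leq f(c)+\frac{\varepsilon}{2}\quad\text{for all }c\in C.\label{eq:small}
\end{equation}
The \emph{grid points} are $x_{j}:=jh$, and \emph{cell} $j$ is $(x_{j-1},x_{j}]$. Call cell $j$ \emph{regular} if it meets $C$ and $x_{j}$ is more than $\eta$ away from every $y_{k}$ and $z_{k}$. The costs in $C$ outside regular cells have measure at most $2M(2\eta+h)\leq\varepsilon/2$.

\subparagraph{Step 2: trees.}

Give each regular cell a label, \emph{on} or \emph{off}. Each labelling defines a tree with two phases.

In \emph{phase 1}, all beliefs have the form $b(x)$. Certain nodes at level $y_{k}$ are called \emph{peak} $k$, and the root is peak $0$. Each peak is followed by a \emph{coin signal}, described below, which leaves the belief unchanged. After the coin signal of peak $K$, phase 1 ends. After the coin signal of peak $k<K$, a descent begins. From the current level $x\in(z_{k},y_{k}]$, the next signal leads either up to peak $k+1$, or down to the larger of $z_{k}$ and the highest grid point strictly below $x$. The probabilities are those that preserve the mean. If the descent reaches $z_{k}$, phase 1 ends.

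Thus the level is a martingale with finitely many steps, and it never skips a grid point on the way down. By (\ref{eq:climb}), peak $k\leq K$ is reached with probability $s_{k}$. Hence the final level $X$ is distributed as a uniform draw from the list $z_{0},\dots,z_{M-1}$.

\emph{Phase 2} starts at the last node of phase 1. It consists of rounds $j=\lfloor X/h\rfloor,\dots,1$, in decreasing order. Round $j$ is a single signal with a \emph{favoured faction} $a_{j}\in\{1,2\}$. Put
\[
\ell_{j}:=x_{j}\one-he_{a_{j}},\qquad D_{j}:=1-nx_{j}+h.
\]
The signal moves the current belief $p$ to $\ell_{j}+D_{j}e_{i}$ with probability $(p^{i}-\ell_{j}^{i})/D_{j}$, for $i=1,\dots,n$. By induction, all coordinates are at least $x_{j}$ before round $j$, and at least $x_{j-1}$ after it. So these probabilities are non-negative. They sum to one and preserve the mean.

It remains to choose the favoured factions. Suppose that cell $j$ is labelled on and $y_{K}>x_{j}$. Let $k(j)$ be the first $k$ with $y_{k}>x_{j}$. The coin signal of peak $k(j)$ announces $a_{j}=1$ with probability $\eta$ and $a_{j}=2$ otherwise, independently across cells. For every other $j$, set $a_{j}=1$. Round $j$ is played only if $X\geq x_{j}$, and in that case any coin that it requires has already been tossed. Labels and coins do not affect the law of the levels in phase 1.

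\subparagraph{Step 3: equilibrium without discounting.}

Let $r=0$, and fix a cost $c$ in a regular cell $j$. Write $d:=c-x_{j-1}\in(0,h]$ and $u_{i}(x):=b^{i}(x)-c$. By regularity, every phase-1 level below $x_{j}$ is at most $x_{j-1}$, and so is unacceptable. Also, either $X<x_{j-1}$ or $X>x_{j}+\eta$. When $a=a_{j}$ is known, let $v:=\ell_{j}+D_{j}e_{a}$. Approval at $v$ gives $D_{j}-d$ to faction $a$, and $x_{j}-c\in[0,h)$ to each other faction.

\medskip\noindent\emph{(a) If $X<x_{j}$, there is no approval in phase 2. If $X>x_{j}$, take any phase-2 node before the signal of round $j$, with belief $p$. From that node, approval happens only at belief $v$, and has probability $W=(p^{a}-x_{j-1})/D_{j}$. Faction $a$ obtains}
\begin{equation}
W(D_{j}-d)=p^{a}-c+d(1-W).\label{eq:wait}
\end{equation}

After any round $j'<j$, some coordinate is at most $x_{j'}<c$, so the belief is unacceptable. Together with the unacceptability of $b(X)$ for $X<x_{j}$, this proves the first sentence. Now let $X>x_{j}$. Just after round $j$, the only acceptable belief is $v$, since the others have $p^{a}=x_{j-1}$. The project is approved at $v$, because waiting yields zero.

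Proceed backwards from there. Since $W$ is affine in $p$, waiting leads to approval at $v$ with probability $W$, and gives faction $a$ the payoff (\ref{eq:wait}). If $W<1$, faction $a$ vetoes. If $W=1$, then $p=v$, because all coordinates of $p$ are at least $x_{j}$. Immediate approval then gives the same outcome. This proves (a). Note that $W<1$ at the first node of phase 2, where every coordinate exceeds $x_{j}$.

\medskip\noindent\emph{(b) Take a phase-1 node at level $x$ at which $a_{j}=1$ is known. From that node, approval happens only at belief $v$, and has probability}
\[
W=\E\left[(X-x_{j-1})^{+}\mid\text{node}\right]/D_{j}<1.
\]
\emph{Faction $1$ obtains more than $x-c$, and each other faction at most $h$.}

At the last nodes of phase 1, this follows from (a). At an earlier node, suppose that it holds at the successors. The martingale property gives $WD_{j}\geq x-x_{j-1}$. So waiting gives faction $1$
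\[
W(D_{j}-d)\geq x-c+d(1-W)>x-c.
\]
It therefore vetoes, and (b) follows by induction.

\medskip\noindent\emph{(c) Among the phase-1 nodes at which $a_{j}=2$ is known, the project is approved exactly at those with level $x_{j}$. At those with level $x>x_{j}$, the equilibrium payoffs $V_{i}$ satisfy}
\begin{equation}
u_{2}(x)<V_{2}\leq u_{2}(x)+h,\qquad V_{i}\leq u_{i}(x)-(x-x_{j})\quad\text{for }i\neq2.\label{eq:two}
\end{equation}

Use backward induction. Levels below $x_{j}$ are unacceptable. Consider a last node of phase 1 with level $x>x_{j}$. By (a), faction $2$ vetoes and its payoff satisfies (\ref{eq:two}). Each other faction obtains at most
\[
x_{j}-c\leq x_{j}-c+(1-nx)w^{i}=u_{i}(x)-(x-x_{j}).
\]

Next, consider any other node with level $x>x_{j}$. Let $Y$ be the level at the first moment when either the level equals $x_{j}$ or phase 1 ends. By the induction hypothesis, a committee that waits does not approve before that moment. No grid point is skipped downwards, so $Y\geq x_{j}$. Also $\E Y=x$, so $Y>x_{j}$ with positive probability. If $Y=x_{j}$, each faction receives $u_{i}(Y)$. If $Y>x_{j}$, the payoffs satisfy (\ref{eq:two}) at $Y$. All bounds in (\ref{eq:two}) are affine in the level. Taking expectations shows that the payoffs from waiting satisfy (\ref{eq:two}) at $x$. In particular, faction $2$ vetoes.

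Finally, consider a node with level $x_{j}$. By regularity, phase 1 does not end there. If the committee waits, one of three things happens. The level may return to $x_{j}$, which gives faction $i$ the payoff $u_{i}(x_{j})$. Phase 1 may end below $x_{j}$ without such a return, which gives $0\leq u_{i}(x_{j})$. Or it may end at some $z>x_{j}+\eta$ without a return. In this last case, each faction $i\neq2$ obtains at most $x_{j}-c\leq u_{i}(x_{j})$. The slope of $u_{2}$ is $1-nw^{2}\leq-1/(n-1)$, so faction $2$ obtains at most
\[
u_{2}(z)+h\leq u_{2}(x_{j})-\frac{\eta}{n-1}+h\leq u_{2}(x_{j}).
\]
Nobody gains from waiting, and the project is approved. This proves (c).

\medskip\noindent\emph{(d) If cell $j$ is labelled on and $y_{K}>x_{j}$, the project is approved at peak $k(j)$, and is never approved on paths that miss this peak.}

Let $y:=y_{k(j)}$. Then $y>x_{j}+\eta$, and $u_{i}(y)>\eta$ for all $i$. Waiting at this peak leads to case (b) with probability $\eta$, and to case (c) otherwise. So the payoff from waiting is at most
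\begin{align*}
\eta+(1-\eta)\left(u_{i}(y)-\eta\right) & \leq u_{i}(y) &  & \text{for }i\neq2,\\
\eta h+(1-\eta)\left(u_{2}(y)+h\right)=u_{2}(y)+h-\eta u_{2}(y) & \leq u_{2}(y) &  & \text{for }i=2,
\end{align*}
where the last inequality uses $h\leq\eta^{2}$. All factions therefore approve. Before this peak, and on paths that miss it, all phase-1 levels are below $x_{j}$. With (a), this proves (d).

\subparagraph{Step 4: labels.}

By Step 3, the approval probability is constant on each regular cell $j$, and depends on the labelling only through that cell's label. Denote its two values by $P_{j}^{\mathrm{off}}$ and $P_{j}^{\mathrm{on}}$. Let $c\in C$ lie in cell $j$.

Let $k$ be the first index with $z_{k}\geq c$, or $k=M$ if there is none. Then (\ref{eq:G}) gives
\[
\E(X-c)^{+}=G(s_{k})-cs_{k}\leq(1-nc)f(c).
\]
Since $D_{j}\geq1-nc-nh$, part (b) and (\ref{eq:small}) imply $P_{j}^{\mathrm{off}}\leq f(c)+\varepsilon/2$.

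I claim also that $P_{j}^{\mathrm{on}}\geq f(c)-\varepsilon/2$. This is trivial if $f(c)<1/M$. Otherwise, let $k\leq M-1$ now be the first index with $s_{k}\leq f(c)$. Since $G$ is concave and $G(0)=0$,
\[
y_{k}=\frac{G(s_{k})}{s_{k}}\geq\frac{G(f(c))}{f(c)}\geq c.
\]
Regularity gives $y_{k}>x_{j}$. So $k(j)$ exists and is at most $k$. By (d), $P_{j}^{\mathrm{on}}=s_{k(j)}\geq s_{k}\geq f(c)-1/M$, which proves the claim.

Pick a point of $C$ in each regular cell. By these two bounds, some mixture of $P_{j}^{\mathrm{off}}$ and $P_{j}^{\mathrm{on}}$ is within $\varepsilon/2$ of $f$ at that point. It is then within $\varepsilon$ of $f$ at every point of $C$ in the cell. Let $L$ draw the labels independently with these mixing probabilities.

In every tree, faction $1$'s payoff at such a cost is at least $m-c$. If no coin is tossed for cell $j$, this is (b). If $k(j)=0$, the project passes at the root, which gives exactly $m-c$. If $k(j)>0$, then $m<c$, and payoffs are non-negative.

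\subparagraph{Step 5: discounting.}

Let $r>0$. Fix a tree and a cost, and keep the set of nodes at which the undiscounted equilibrium approves. Payoffs at approval are non-negative, so discounting weakly lowers every payoff from waiting. Thus every approval remains unanimous. Every veto is a strict preference, so it survives when $\Delta$ is small. Hence, for small $\Delta$, the equilibrium has the same set of approval nodes.

There are finitely many trees. By bounded convergence, we can choose $\Delta$ so that this set is unchanged in all of them, for all $c\in C$ outside a set of measure $\varepsilon/2$. We can also ensure $r\Delta T\leq\varepsilon$, where $T$ is the largest depth of a tree. At the remaining costs, discounting leaves $P_{L}$ unchanged and lowers $U_{L}$ by at most $\varepsilon$.\qed

\paragraph{Proof of Lemma \ref{lem:smooth}.}

Extend $f$ continuously to the real line. The function $(1-nc)f(c)-(c'-c)^{+}f(c')$ is positive on the compact set $C\times C$, and the other inequalities are strict on $C$. So $f$ is admissible on some compact neighbourhood $C^{+}\subset(0,1/n)$ of $C$.

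For $\kappa\in(0,1]$, \emph{shrink} a tree by replacing each belief $p$ with $\kappa p+(1-\kappa)\one/n$. Define
\[
c_{\kappa}:=\frac{1}{n}-\frac{1/n-c}{\kappa},\qquad m_{\kappa}:=\kappa m+\frac{1-\kappa}{n}\geq m.
\]
We have $\kappa p^{i}+(1-\kappa)/n-c=\kappa(p^{i}-c_{\kappa})$. So the shrunk tree at cost $c$ has the same equilibrium as the original at cost $c_{\kappa}$, with payoffs multiplied by $\kappa$. A root belief $b(m)$ becomes $b(m_{\kappa})$.

Choose $\zeta\in(0,1)$ so small that, for all $c\in C$ and $\kappa\in[1-\zeta,1]$, we have $c_{\kappa}\in C^{+}$ and
\begin{equation}
\left|\frac{m}{m_{\kappa}}f(c_{\kappa})-f(c)\right|\leq\frac{\varepsilon}{2},\qquad\frac{\kappa m}{m_{\kappa}}(m-c_{\kappa})\geq m-c-\frac{\varepsilon}{2}.\label{eq:zeta}
\end{equation}
Let $\rho:=1/n-\max C$, and choose $\varepsilon'>0$ with $\varepsilon'+\varepsilon'/(\rho\zeta)\leq\varepsilon/2$. Let $L'$ be given by Lemma \ref{lem:build} for $f$ on $C^{+}$, with tolerance $\varepsilon'$.

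The lottery $L$ draws $\kappa$ uniformly from $[1-\zeta,1]$. With probability $m/m_{\kappa}$, it then draws a tree from $L'$ and shrinks it. Otherwise, it selects a single node with belief $b(0)$, which is unacceptable. The expected root belief is $b(m)=\pi$, and
\[
P_{L}(c)=\frac{1}{\zeta}\int_{1-\zeta}^{1}\frac{m}{m_{\kappa}}P_{L'}(c_{\kappa})\,d\kappa,\qquad U_{L}(c)=\frac{1}{\zeta}\int_{1-\zeta}^{1}\frac{\kappa m}{m_{\kappa}}U_{L'}(c_{\kappa})\,d\kappa.
\]
Since $\partial c_{\kappa}/\partial\kappa\geq\rho$, the cost $c_{\kappa}$ lies in the exceptional set of Lemma \ref{lem:build} with probability at most $\varepsilon'/(\rho\zeta)$. Both $|P_{L'}(c_{\kappa})-f(c_{\kappa})|$ and $m-c_{\kappa}-U_{L'}(c_{\kappa})$ are at most $1$ on that set, and at most $\varepsilon'$ outside it. With (\ref{eq:zeta}), this gives (\ref{eq:approx}) for every $c\in C$.

Finally, substitute $t=c_{\kappa}$, so that $\kappa=(1/n-c)/(1/n-t)$. This gives
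\[
P_{L}(c)=\int_{c_{1-\zeta}}^{c}P_{L'}(t)\,H(c,t)\,dt
\]
for a continuous function $H$. Since $P_{L'}$ is bounded and the limits of integration are continuous in $c$, the function $P_{L}$ is continuous.\qed

\paragraph{Proof of Proposition \ref{pr:main}.}

By compactness of $C$, the strictly admissible functions form an open subset of the continuous functions on $C$, under the supremum norm.

I first construct a lottery that faction $1$ strictly prefers to immediate approval. Let $\bar{c}:=\max C$, let $\bar{p}:=(1-(n-1)\bar{c},\bar{c},\dots,\bar{c})$, and let $\beta:=m/\bar{p}^{1}<1$. The lottery $L_{0}$ selects a single node. Its belief is $\bar{p}$ with probability $\beta$, and $(\pi-\beta\bar{p})/(1-\beta)$ otherwise. The latter vector is a belief because $\beta\bar{c}<m$, and its first coordinate is zero. So for $c\in C$,
\[
P_{L_{0}}(c)=\beta,\qquad U_{L_{0}}(c)=m-\beta c\geq m-c+\gamma,\qquad\text{where }\gamma:=(1-\beta)\min C>0.
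\]

Choose $\alpha\in(0,1)$ so small that $g_{1}:=(f-\alpha\beta)/(1-\alpha)$ is strictly admissible. Choose $\delta>0$ so that every continuous function within $\delta$ of $g_{1}$ is strictly admissible. I now correct the approximation errors one after another, as in the usual proof of the open mapping theorem. Given a strictly admissible $g_{k}$, Lemma \ref{lem:smooth} provides a lottery $L_{k}$ with $P_{L_{k}}$ continuous and
\[
\|P_{L_{k}}-g_{k}\|\leq2^{-k}\delta,\qquad U_{L_{k}}(c)\geq m-c-\alpha\gamma/2\quad\text{on }C.
\]
Set $g_{k+1}:=2g_{k}-P_{L_{k}}$. This function is continuous, and $\|g_{k+1}-g_{1}\|\leq(1-2^{-k})\delta$. So it is strictly admissible, and the recursion continues. For every $N$,
\[
g_{1}=\sum_{k=1}^{N}2^{-k}P_{L_{k}}+2^{-N}g_{N+1},
\]
and hence $g_{1}=\sum_{k\geq1}2^{-k}P_{L_{k}}$.

The lottery $L:=\alpha L_{0}+(1-\alpha)\sum_{k\geq1}2^{-k}L_{k}$ therefore satisfies $P_{L}=f$ and $U_{L}(c)\geq m-c+\alpha\gamma/2$ on $C$. Let the first signal draw from $L$ at a date $\Delta_{0}>0$ with $r\Delta_{0}<\alpha\gamma/2$. At time zero, faction $1$'s payoff from waiting is
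\[
e^{-r\Delta_{0}}U_{L}(c)\geq U_{L}(c)-r\Delta_{0}>m-c.
\]
So it vetoes until the first signal, and the project is approved with probability $P_{L}(c)=f(c)$. This proves the first statement.

For the second statement, necessity follows from Proposition \ref{pr:nec}. For sufficiency, note that a constant $f_{0}$ slightly below $nm$ is strictly admissible. Indeed, $0<f_{0}<1$ and $cf_{0}<m$. Inequality (\ref{eq:cross}) is strict because $1-nc>c'-c$. For (\ref{eq:lower}), the expression $(1-nc)nm-(m-c)$ is affine in $c$, positive at $c=0$, and non-negative at $c=1/n$. It is thus bounded away from zero on $C$. Since all the constraints are linear, any admissible $f$ is the uniform limit of the strictly admissible functions $(1-t)f+tf_{0}$ as $t\downarrow0$.\qed

\paragraph{Proof of Corollary \ref{cor:shape}.}

With $f_{0}$ as above, $f_{0}+tg$ is strictly admissible for small $t>0$. If $m=1/n$, then (\ref{eq:lower}) reads $P(c)\geq1/n$. If also $1/n<f<1$, then $cf(c)<m$, and $(1-nc)f(c)>1/n-c>(c'-c)f(c')$ for $c<c'$. So $f$ is strictly admissible. Apply Proposition \ref{pr:main}.\qed

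\paragraph{Proof of Corollary \ref{cor:ratio}.}

Let $\mu:=\max\{c',m\}$. The upper bound follows from (\ref{eq:cross}) if $\mu=c'$, and from (\ref{eq:lower}) and $P(c')\leq1$ if $\mu=m$. For sharpness, take $C=\{c,c'\}$ and
\[
f(c')=\frac{m}{\mu},\qquad f(c)=\frac{\mu-c}{1-nc}\cdot\frac{m}{\mu}.
\]
Then $0<f(c)\leq f(c')\leq1$, and (\ref{eq:upper}) and (\ref{eq:cross}) hold. Inequality (\ref{eq:lower}) holds at $c$ because $(1-nc)f(c)=m-cm/\mu\geq m-c$. It holds at $c'$ because either $c'\geq m$ or $f(c')=1$. So $f$ is admissible, and is a limit of approval curves.\qed

\paragraph{Proof of Corollary \ref{cor:deadline}.}

If $\tau=0$, the sum of payoffs is $1-nc\geq m-c$. Otherwise, (E2) at time zero gives some faction at least $m-c$, and (E1) gives the others at least zero. This proves the bound.

On $C\subset(0,m)$, the function $f(c)=(m-c)/(1-nc)$ is admissible, since $0<f\leq1/n$, $cf(c)<m$, and $(c'-c)f(c')\leq m-c$. By Proposition \ref{pr:main} and its proof, it is a uniform limit of approval curves $P$ of simple processes. Under these, the sum of payoffs lies between $m-c$ and $(1-nc)P(c)$. It therefore converges uniformly to $m-c$, which is bounded away from zero on $C$.\qed

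\paragraph{Proof of Corollary \ref{cor:poisson}.}

We may assume that $c'\leq q_{0}$, since otherwise $P(c')=0$. If $q^{*}(c')\leq q^{*}(c)$, the costlier project is approved weakly later, so $P(c')\leq P(c)$. Otherwise, since the second term in (\ref{eq:poisson}) is non-increasing in $c$, we have $q^{*}(c)<q^{*}(c')=c'<1/2$. Then $P(c)/P(c')$ is the probability that no news arrives while the belief drifts from $c'$ to $q^{*}(c)$. This is at least the corresponding probability for a drift from $1/2$ to $q^{*}(c)$. The latter is the approval probability at cost $c$ under the uniform prior, which is at least $1/2$ by (\ref{eq:lower}).\qed

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
\item Aumann, R. J. and M. Maschler (1995). \emph{Repeated Games with Incomplete Information}. MIT Press.
\item Az\'ema, J. and M. Yor (1979). Une solution simple au probl\`eme de Skorokhod. \emph{S\'eminaire de Probabilit\'es} XIII.
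\item Bergemann, D., B. Brooks and S. Morris (2022). Counterfactuals with latent information. \emph{American Economic Review} 112.
\item Carraro, L., N. El Karoui and J. Ob{\l}\'oj (2012). On Az\'ema--Yor processes, their optimal properties and the Bachelier-drawdown equation. \emph{Annals of Probability} 40.
\item Chan, J., A. Lizzeri, W. Suen and L. Yariv (2018). Deliberating collective decisions. \emph{Review of Economic Studies} 85.
\item de Oliveira, H. and R. Lamba (2025). Rationalizing dynamic choices. arXiv:2504.05251.
\item Dubins, L. E. and D. Gilat (1978). On the distribution of maxima of martingales. \emph{Proceedings of the American Mathematical Society} 68.
\item \'Emery, M. (1989). On the Az\'ema martingales. \emph{S\'eminaire de Probabilit\'es} XXIII.
\item Fernandez, R. and D. Rodrik (1991). Resistance to reform: Status quo bias in the presence of individual-specific uncertainty. \emph{American Economic Review} 81.
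\item Ginzburg, B. (2024). Voting behind the veil of ignorance. arXiv:2411.06998. Earlier version: Collective learning and distributive uncertainty, MPRA Paper 112780, 2022.
\item Ginzburg, B. and J.-A. Guerra (2019). When collective ignorance is bliss: Theory and experiment on voting for learning. \emph{Journal of Public Economics} 169.
\item Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101.
\item Kertz, R. P. and U. R\"osler (1992). Stochastic and convex orders and lattices of probability measures, with a martingale interpretation. \emph{Israel Journal of Mathematics} 77.
\item Strulovici, B. (2010). Learning while voting: Determinants of collective experimentation. \emph{Econometrica} 78.
\item Zhou, Y. (2023). Collective sampling: An ex ante perspective. arXiv:2311.05758.
\end{list}

\end{document}
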